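# The Set-Partitioning Bound for Metric Facility Location with Subadditive Multi-Attribute Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the location model of Ni et al. (2021), the cost of a facility depends on $\kappa$ additive attributes of the retailers it serves, and branch-and-price relies on a set-partitioning relaxation. We ask how the strength of this relaxation depends on $\kappa$. We assume that the facility costs are nondecreasing and subadditive, that the attributes do not depend on the site, and that transportation cost is a metric distance times a fixed linear combination of the attributes. The cost functions may differ from site to site. For $n$ retailers, the worst-case integrality gap is then $\Theta(1)$ for $\kappa\le2$, $\Theta(\log\log n)$ for $\kappa=3$, and $\Theta(\log n)$ for every fixed $\kappa\ge4$. Polynomial-time algorithms, randomized for $\kappa\ge3$, attain these bounds. We also prove that for $\kappa\ge3$ the problem is NP-hard to approximate within any constant factor. Thus, unless $P=NP$, this class admits a constant-factor approximation exactly when $\kappa\le2$. All lower bounds hold with unit fixed costs and separable linear or square-root facility costs.

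**Key words:** Facility Location; Set Partitioning; Integrality Gap; Approximation Algorithms; Economies of Scale

## 1 Introduction

Integrated supply chain design adds inventory, production, and capacity costs to the uncapacitated facility location problem (UFLP). Ni et al. (2021) place many such models in one framework. Each retailer has $\kappa$ attributes, such as the mean and variance of its demand or its demands for $\kappa$ products, and is assigned to a single facility. A facility pays a site-dependent function of the attribute totals assigned to it.

Ni et al. solve this model by branch-and-price and analyze how the work of pricing grows with $\kappa$. We ask how the quality of the bound that pricing computes changes with $\kappa$. Under hard capacities the bound can be arbitrarily weak with one attribute. We therefore consider economies of scale, in the sense that serving two loads together never costs more than serving them separately at the same site.

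For metric transportation costs, Hajiaghayi et al. (2003) give a constant-factor approximation for concave costs of one attribute. Li et al. (2013) give one for the two-attribute model of Shu et al. (2005). For arbitrary site-dependent submodular costs, the approximation factor is logarithmic (Svitkina and Tardos, 2010). The multi-service models of Shmoys et al. (2004) and Ravi and Sinha (2010) contain set cover, but those reductions use an unbounded number of services. When all sites share one submodular function, Abbasi et al. (2022) obtain the factor $O(\log\log n)$; see Elmachtoub et al. (2026) for recent work on submodular facility location and its configuration relaxation. For a fixed $\kappa\ge3$ and arbitrary site-dependent subadditive costs, we know of no earlier sublogarithmic guarantee and of no result that excludes a constant one.

We obtain the following classification. It assumes site-independent attributes, metric transportation costs proportional to a fixed combination of the attributes, and nondecreasing subadditive facility costs.

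| Attributes | Worst-case integrality gap | Constant-factor approximation |
|---|---|---|
| $\kappa\le2$ | $\Theta(1)$ | Yes |
| $\kappa=3$ | $\Theta(\log\log n)$ | No, unless $P=NP$ |
| Fixed $\kappa\ge4$ | $\Theta(\log n)$ | No, unless $P=NP$ |

In particular, the three-product metric UFLP with single sourcing and site-dependent unit production costs has no constant-factor approximation unless $P=NP$.

The gaps come from a connection with geometric covering. One attribute can be absorbed into the metric, and each remaining attribute ranks the facilities. A retailer then needs a nearby facility that ranks well enough in all $\kappa-1$ rankings. For two attributes we use the ordered primal-dual method of Shmoys et al. (2004). For three we combine the quasi-uniform sampling of Varadarajan (2010) and Chan et al. (2012) with the idea of Abbasi et al. (2022) of sampling before embedding into a tree. The set systems behind our gap instances are versions of those of Chen et al. (2009) and Pach and Tardos (2013), for which we give short proofs.

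The hardness result needs a further construction, since the reductions we know for the corresponding geometric covering problems give only APX-hardness (Chan and Grant, 2014). We show that a metric and two rankings can reproduce the optimal value of any hitting-set instance with bounded set sizes and frequencies, up to a scale factor and an absolute constant.

Section 2 states the model and the assumptions. Section 3 rounds the relaxation, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in Appendix A.

## 2 Problem Description and Formulations

We use the following notation.

**Sets**

- $I$: retailers, with $|I|=n$
- $J$: candidate sites

**Cost Parameters and Functions**

- $\mathbf b_i\in\mathbb R_+^\kappa$: attributes of retailer $i$, with $\mathbf b(S)=\sum_{i\in S}\mathbf b_i$
- $t_{ij}$: cost of shipping from site $j$ to retailer $i$
- $G_j(\mathbf x)=F_j+\Gamma_j(\mathbf x)$: fixed plus operating cost of site $j$ under load $\mathbf x$, with $\Gamma_j(\mathbf 0)=0$

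Serving a nonempty set $S$ from site $j$ costs $C_{j,S}=G_j(\mathbf b(S))+\sum_{i\in S}t_{ij}$, and $C_{j,\emptyset}=0$. Model $\mathcal P$ asks for a partition $(S_j)_{j\in J}$ of $I$ that minimizes $\sum_jC_{j,S_j}$. Let $\mathrm{OPT}$ be its optimal value. The set-partitioning relaxation is

$$
\mathrm{LP}=\min\Big\{\sum_{j,S}C_{j,S}X_{j,S}\ \Big|\ \sum_j\sum_{S\ni i}X_{j,S}=1\ \ \forall i,\quad \sum_SX_{j,S}=1\ \ \forall j,\quad X\ge0\Big\}.
$$

We make three assumptions throughout.

**(A1)** The attributes of a retailer do not depend on the site that serves it.

**(A2)** $t_{ij}=w_i\,d(i,j)$, where $d$ is a metric in which locations may coincide, and $w_i=\boldsymbol\lambda^T\mathbf b_i>0$ for a common vector $\boldsymbol\lambda\ge\mathbf0$.

**(A3)** Each $G_j:\mathbb R^\kappa_+\to\mathbb R_+$ is nondecreasing, and $G_j(\mathbf x+\mathbf x')\le G_j(\mathbf x)+G_j(\mathbf x')$.

Let $g_\kappa(n)$ be the supremum of $\mathrm{OPT}/\mathrm{LP}$ over such instances with at most $n$ retailers and $\mathrm{LP}>0$. We regard $\kappa$ as fixed, and hidden constants may depend on it. Our algorithms access $G_j$ only by evaluating it.

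**Application 1. Location-Inventory Model.** The attributes are demand mean and variance, $w_i$ is the mean, and $\Gamma_j$ is a sum of nondecreasing concave functions of the two totals (Shu et al., 2005).

**Application 2. Multi-Product Production.** The attributes are product demands and $\boldsymbol\lambda$ lists the freight rates. The production cost of each product may be linear, nondecreasing and concave, or charged per batch.

**Application 3. Capacity Planning.** For each product, a facility pays a nondecreasing concave function of the mean demand plus a nonnegative multiple of its standard deviation. There are two attributes per product.

**Remark:** Subadditivity cannot be dropped. Take $n$ unit demands and two sites, all at one location. The first site costs 0 for at most $n-1$ units and 1 otherwise, and the second costs 1. Then $\mathrm{OPT}=1$. Give weight $1/n$ to each $(n-1)$-subset at the first site and weight $1/n$ to $I$ at the second. This shows $\mathrm{LP}\le1/n$.

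## 3 Rounding the Relaxation

### 3.1 Linear Costs and Retailer Budgets

We first replace the facility costs by linear ones and apply the filtering of Lin and Vitter (1992). A *virtual facility* $v$ has a site $j(v)$, an opening cost $f_v\ge0$, and unit costs $\boldsymbol\alpha_v\in[0,\infty]^\kappa$. It serves retailer $i$ at cost

$$c_{iv}=t_{i,j(v)}+\boldsymbol\alpha_v^T\mathbf b_i,$$

where $0\cdot\infty=0$.

**Proposition 1.** *In polynomial time one can find at most $n$ virtual facilities, weights $y_v\in(0,1]$, and budgets $\beta_i\ge0$ with the following properties, where $N_i=\{v:c_{iv}\le\beta_i\}$ and $Y=\sum_vf_vy_v$.*

*(i) $y(N_i)\ge1$ for every $i$.*

*(ii) $Y+\sum_i\beta_i\le4(\kappa+1)\,\mathrm{LP}$.*

*(iii) Every solution of the UFLP with costs $f_v,c_{iv}$ yields a solution of $\mathcal P$ of no greater cost.*

The costs $c_{iv}$ are not metric, but one attribute can be moved into the metric. Put each retailer in a *class* $k$ with $\lambda^kb_i^k\ge w_i/\kappa$. We treat the classes separately. For class $k$, keep only the facilities in the sets $N_i$ of its members, and define

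$$O_i=\{v:\alpha_v^lb_i^l\le\beta_i\ \text{ for all } l\ne k\},\qquad R_i=\kappa\beta_i/w_i.$$

Thus $O_i$ is given by one threshold in each of $\kappa-1$ rankings, and $N_i\subseteq O_i$.

**Proposition 2.** *There is a metric $d_k$ such that every retailer $i$ of class $k$ satisfies*

$$d_k(i,v)\le R_i\quad\forall v\in N_i,\qquad c_{iv}\le w_id_k(i,v)+(\kappa-1)\beta_i\quad\forall v\in O_i.$$

It therefore suffices to open a member of $O_i$ within a small multiple of $R_i$ of each retailer.

### 3.2 Two Attributes

With one ranking, a conflict between two facilities can always be resolved in favor of the better one.

**Proposition 3.** *Let $\kappa=2$. For each class $k$, one can open in polynomial time facilities of total cost at most $Y$ so that each retailer $i$ of the class has an open member of $O_i$ within $d_k$-distance $3R_i$.*

### 3.3 Three Attributes

With two rankings, facilities may be incomparable. We use the theorem of Fakcharoenphol et al. (2004): for a metric $d_k$ on at most $2n$ points, one can sample in polynomial time an ultrametric $\delta\ge d_k$ with $\mathbb E\,\delta\le O(\log n)\,d_k$ for every pair. Given $\delta$, put

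$$\rho_i=\frac{2}{y(N_i)}\sum_{v\in N_i}y_v\,\delta(i,v),\qquad Q_i=\{v\in O_i:\delta(i,v)\le\rho_i\}.$$

Then $y(Q_i)\ge1/2$ by Markov's inequality, and $\mathbb E\rho_i=O(\log n)R_i$. For a collection of copies of facilities, the *trace* of $Q_i$ is the set of copies of its members.

**Proposition 4.** *Let $\kappa=3$ and $L\ge1$. On any collection of $m$ copies, the sets $Q_i$ have at most $m\psi$ distinct traces of size $L$, where $\psi=CL^2\log_2(2n)$ and $C\ge1$ is an absolute constant.*

**Algorithm 1: Rounding one class when $\kappa=3$**

1. Open each $v$ independently with probability $\min\{1,y_v\ln\ln n\}$.
2. Independently sample $\delta$, and set $L=\lceil4\ln n\rceil$.
3. Make $\lfloor4Ly_v\rfloor$ copies of each $v$. Independently add one more with probability equal to the fractional part of $4Ly_v$.
4. For each $Q_i$ with fewer than $L$ copies, open its cheapest member.
5. Remove the copies one at a time, always taking one that lies in the fewest current traces of size $L$. That copy *owns* those traces.
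6. Mark each copy independently with probability $p=\min\{1,\ln(L^2\psi)/L\}$. Open the facility of every copy that is marked or that owns a trace with no marked copy.

**Proposition 5.** *For $n\ge16$, Algorithm 1 opens a member of every $O_i$. Its expected opening cost is $O(\log\log n)\,Y$, and the expected $d_k$-distance from $i$ to the nearest open member of $O_i$ is $O(R_i)$.*

### 3.4 Any Fixed Number of Attributes

Retailers with similar attributes behave as in the metric UFLP, so they can be treated as customers of a single commodity (cf. Ravi and Sinha, 2010).

**Proposition 6.** *Suppose that the retailers are divided into $T$ types, with $\mathbf b_i\le2\mathbf b_{i'}$ for all $i,i'$ of the same type. Then one can find in polynomial time a solution of expected cost at most $(1+\ln T)Y+5\sum_i\beta_i$.*

An instance has *spread* at most $U$, where $U\ge4$, if any two positive values of the same attribute differ by a factor of at most $U$.

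**Theorem 1.** *Under (A1)–(A3) and for fixed $\kappa$, one can find in polynomial time a solution of $\mathcal P$ whose cost is at most*

*(i) $84\,\mathrm{LP}$ if $\kappa\le2$;*

*(ii) $O(\log\log n)\,\mathrm{LP}$ in expectation if $\kappa=3$;*

*(iii) $O(\min\{\log n,\log\log U\})\,\mathrm{LP}$ in expectation for any $\kappa$, if the spread is at most $U$.*

We have not optimized the constant in (i).

## 4 Lower Bounds

### 4.1 From Hitting Sets to Location Instances

In this section, $N_i\subseteq J$ for $i\in I$ are given nonempty sets, and $n\ge2$. Let $\tau$ be the least size of a set that meets all of them, and let $\tau^*$ be the optimal value of the fractional version.

A *test* $k$ consists of an integer $a_j^k$ for each site and an integer $s_i^k$ for each retailer. The pair $(i,j)$ *passes* if $a_j^k\le s_i^k$. Each test uses one attribute. For $\gamma\in\{1,1/2\}$ we set

$$F_j=1,\qquad b_i^k=n^{-4s_i^k-2},\qquad \Gamma_j(\mathbf x)=\sum_{\text{tests }k}\big(n^{4a_j^k}x^k\big)^\gamma. \tag{1}$$

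These are separable linear or square-root costs, and they satisfy (A3).

**Proposition 7.** *Consider at most four tests. Suppose that every pair with $j\in N_i$ passes all tests and has $t_{ij}\le\eta$, while every other pair fails a test or has $t_{ij}\ge1$. Then the costs (1) give*

$$\tau\le\mathrm{OPT}\le\tau+\eta n+4,\qquad \mathrm{LP}\le\tau^*+\eta n+4.$$

### 4.2 Integrality Gaps

Two tests confine a site to an interval of a linear order. With three attributes, the remaining one supplies $w_i$ and confines the site to a ball. With four attributes, the tests alone express that a rectangle contains a point.

**Theorem 2.** *Under (A1)–(A3),*

$$g_\kappa(n)=\begin{cases}\Theta(1),&\kappa\le2,\\ \Theta(\log\log n),&\kappa=3,\\ \Theta(\log n),&\kappa\ge4\text{ fixed}.\end{cases}$$

*For fixed $\kappa\ge4$, the worst-case gap over instances of any size with spread at most $U$ is $\Theta(\log\log U)$. The lower bounds hold for the costs (1), with either value of $\gamma$ and with all locations on a line.*

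### 4.3 Hardness with Three Attributes

A large gap does not exclude a good algorithm of another kind. To exclude one, we combine a hard hitting-set instance with a template of constant size.

The template has *positions* $1,\dots,m$, where $m=B^D$, and *levels* $1,\dots,D$. At level $t$, the positions are cut into consecutive *windows* of length $B^t$, and each window is partitioned into ordered $r$-tuples. Tuples of different levels count as different.

A *walk* of length $l\ge1$ from a tuple $e_0$ is a sequence $e_0,p_0,e_1,p_1,\dots,e_l,p_l$ in which $p_0\in e_0$ and, for $a\ge1$, the tuple $e_a\ne e_{a-1}$ contains the two distinct positions $p_{a-1}$ and $p_a$. A tuple of level $t$ is *isolated* if no walk from it of length at most $D^D$, using only levels $t,\dots,D$, ends in its window.

**Proposition 8.** *For every $r\ge2$ there is a template, with $D\ge2$ and with its levels colored in $r^2$ colors, such that every set of at least $m/(4r)$ positions contains an isolated tuple of each color.*

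In the reduction, retailers correspond to tuples, and a retailer with a wider window has a shorter radius. The triangle inequality places many unintended sites near a retailer. Isolation ensures that all of them lie outside its window, where the two tests reject them.

**Theorem 3.** *For every fixed $\kappa\ge3$, it is NP-hard to approximate $\mathcal P$ under (A1)–(A3) within any constant factor. This holds for the costs (1) with either value of $\gamma$.*

**Remark:** Unlike Theorem 2, this result uses a general metric.

## 5 Conclusions

Under (A1)–(A3), the number of attributes determines the worst-case order of the set-partitioning gap. The gap is bounded for two attributes, doubly logarithmic for three, and logarithmic from four on. Constant-factor approximability also ends at two attributes unless $P=NP$.

These are worst-case statements. By Theorem 1(iii), large gaps require attribute values of very different magnitudes. Our upper bounds do not cover diseconomies of scale, such as the cubic costs tested by Ni et al. (2021). It remains open whether the hardness in Theorem 3 can be raised to the order of the gap, and whether it holds in the Euclidean plane.

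## Appendix A. Proofs

We use the following Chernoff bound: a sum of independent 0–1 variables with mean at least $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

### A.1 Proof of Proposition 1

Create a virtual facility $v=(j,\mathbf u)$ for every site $j$ and every vector $\mathbf u$ with

$$u^k\in\{0\}\cup\{2^lb_i^k: i\in I,\ 0\le l\le\lceil\log_2n\rceil\}\quad\forall k.$$

There are polynomially many. Set $f_v=G_j(\mathbf u)$ and $\alpha_v^k=f_v/u^k$, with $\alpha_v^k=\infty$ if $u^k=0$.

Suppose that $v$ serves a load $\mathbf x\ne\mathbf0$ at finite cost. Then $\mathbf x\le M\mathbf u$ for a positive integer $M\le1+\sum_{k:u^k>0}x^k/u^k$. By (A3),

$$G_j(\mathbf x)\le Mf_v\le f_v+\boldsymbol\alpha_v^T\mathbf x.$$

Merging the loads of virtual facilities at the same site does not increase the cost, again by (A3). This proves (iii).

For each column $(j,S)$ with $S\ne\emptyset$, there is a $v=(j,\mathbf u)$ with $\mathbf b(S)\le\mathbf u\le2\mathbf b(S)$. It satisfies $f_v\le2G_j(\mathbf b(S))$ and $\boldsymbol\alpha_v^T\mathbf b(S)\le\kappa f_v$. Open $v$, and assign $S$ to it, to the extent $X_{j,S}$. Summing over the columns shows that the standard linear relaxation of the UFLP has value at most $2(\kappa+1)\mathrm{LP}$.

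Solve that relaxation, and let $\beta_i$ be twice the fractional service cost of $i$. By Markov's inequality, twice the opening vector is feasible for

$$\min\Big\{\sum_vf_vy_v\ \Big|\ y(N_i)\ge1\ \ \forall i,\quad y\ge0\Big\}.$$

An optimal extreme point $y$ therefore satisfies (i) and (ii). It has at most $n$ positive entries, each at most 1. Discard the other virtual facilities. □

### A.2 Proof of Proposition 2

For a nonempty class $k$ we have $\lambda^k>0$, and $\alpha_v^k$ is finite for all facilities kept. Attach each $v$ to its site by a new edge of length $\alpha_v^k/\lambda^k$, and let $d_k$ be the resulting metric. Since $b_i^k\le w_i/\lambda^k\le\kappa b_i^k$,

$$t_{i,j(v)}+\alpha_v^kb_i^k\le w_id_k(i,v)\le\kappa\,c_{iv}.$$

Both claims follow. □

### A.3 Proof of Proposition 3

Start with $\pi_i=0$ for all retailers of the class. Call $v$ *tight* if $\sum_{i:v\in N_i}\pi_i=f_v$. Process the retailers in nondecreasing order of $R_i$. If $N_i$ has no tight member, raise $\pi_i$ until it has one. Let $v(i)\in N_i$ be tight just after $i$ is processed.

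Say that $i'$ *pays for* $v$ if $\pi_{i'}>0$ and $v\in N_{i'}$. A retailer $i'$ that pays for $v(i)$ is processed no later than $i$, so $R_{i'}\le R_i$.

Let $l$ be the attribute other than $k$. Scan the tight facilities in nondecreasing order of $\alpha_v^l$, and open each one that shares no payer with a facility already open. Each retailer pays for at most one open facility. Hence the opening cost is at most

$$\sum_i\pi_i\le\sum_i\pi_i\,y(N_i)\le\sum_vf_vy_v=Y.$$

If $v(i)$ is not open, it shares a payer $i'$ with an open facility $v'$ such that $\alpha_{v'}^l\le\alpha_{v(i)}^l$. Then $v'\in O_i$ and $d_k(i,v')\le R_i+2R_{i'}\le3R_i$. □

### A.4 Proof of Proposition 4

Among $m$ points in general position in $\mathbb R^3$, halfspaces cut off $O(mL^2)$ subsets of size at most $L$ (Clarkson and Shor, 1989). The same bound holds for lower orthants, by the following standard lifting. Break ties and replace the coordinates by their ranks $(r_1,r_2,r_3)$. The conditions $r_a\le q_a$ for $a=1,2,3$ are equivalent to $\sum_a4^{r_a-q_a}<3.5$. This defines a halfspace in the coordinates $4^{r_a}$, and the subset it cuts off survives a small perturbation.

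The balls of $\delta$ form a rooted tree under inclusion. Join a ball to its parent if it contains more than half of the parent's points. This divides the tree into chains. The top ball of a chain, unless it is the root, contains at most half of its parent's points. So each point lies in the top balls of at most $1+\log_2(2n)$ chains.

Fix a chain and number its balls from the smallest to the largest. Give each copy in its top ball three coordinates: the number of the first ball that contains it, and its two values $\alpha_v^l$ with $l\ne k$. If the ball defining $Q_i$ belongs to this chain, the trace of $Q_i$ is cut off by a lower orthant. A chain whose top ball contains $m'$ copies thus contributes $O(m'L^2)$ traces of size $L$. Summing over the chains gives the result. □

### A.5 Proof of Proposition 5

We first show that every $Q_i$ contains an open facility. If $Q_i$ has fewer than $L$ copies, Step 4 opens one. Otherwise its trace shrinks from size $L$ to size $L-1$ at some moment of Step 5. The copy removed then belongs to that trace and owns it, so Step 6 opens a member of $Q_i$.

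Step 1 costs at most $Y\ln\ln n$ in expectation. Now condition on $\delta$. The expected number of copies in $Q_i$ is at least $2L$, so Step 4 applies to $Q_i$ with probability at most $e^{-L/4}\le1/n$. The cheapest member of $Q_i$ costs at most $2Y$. Thus Step 4 costs at most $2Y$ in expectation.

By Proposition 4 and averaging, each copy owns at most $L\psi$ traces. Given the copies, each is therefore used in Step 6 with probability at most

$$p+L\psi(1-p)^L\le p+1/L.$$

Facility $v$ has $4Ly_v$ copies in expectation. So the expected cost of Step 6 is at most $4\big(1+\ln(L^2\psi)\big)Y=O(\log\log n)\,Y$.

Finally, Step 1 misses $N_i$ with probability at most $1/\ln n$, independently of $\delta$. If it does not miss, the distance is at most $R_i$. Otherwise it is at most $\rho_i$. The expected distance is at most $R_i+\mathbb E\rho_i/\ln n=O(R_i)$. □

### A.6 Proof of Proposition 6

Within each type, scan the retailers in nondecreasing order of $\beta_i$. Make $i$ a *leader* if $N_i$ is disjoint from the sets of all earlier leaders of that type. Open each $v$ independently with probability $\min\{1,y_v\ln T\}$. Then open the cheapest member of each leader's set that was missed.

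A set is missed with probability at most $1/T$, and its cheapest member costs at most $\sum_{v\in N_i}f_vy_v$. The leaders of one type have disjoint sets, so each type adds at most $Y/T$ in expectation. The expected opening cost is at most $(1+\ln T)Y$.

Every retailer $i$ has a leader $i'$ of its type with $\beta_{i'}\le\beta_i$ and some $v\in N_i\cap N_{i'}$. Let $v'\in N_{i'}$ be open. Since $\mathbf b_i\le2\mathbf b_{i'}$, we also have $w_i\le2w_{i'}$. The triangle inequality gives

$$c_{iv'}\le c_{iv}+2c_{i'v}+2c_{i'v'}\le5\beta_i. \qquad□$$

### A.7 Proof of Theorem 1

If $\kappa=1$, add a zero attribute. For $\kappa=2$, Propositions 1–3 give a solution of cost at most $2Y+7\sum_i\beta_i\le84\,\mathrm{LP}$. Part (ii) follows in the same way from Propositions 1, 2, and 5.

For (iii), group the values of each attribute into zero and at most $1+\log_2U$ ranges of ratio 2. Alternatively, give each retailer its own type. Proposition 6 then applies with $T\le\min\{n,(2+\log_2U)^\kappa\}$. □

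### A.8 Proof of Proposition 7

The product $n^{4a_j^k}b_i^k$ is at most $n^{-2}$ if $(i,j)$ passes test $k$, and at least $n^2$ otherwise. A solution that uses a failing pair thus costs at least $n\ge\tau$. In any other solution, each retailer assigned outside $N_i$ pays at least 1. The open sites, together with one member of $N_i$ for each such retailer, form a hitting set. Hence $\mathrm{OPT}\ge\tau$.

If $j\in N_i$ for all $i\in S$, subadditivity gives $C_{j,S}\le1+|S|(\eta+4/n)$. This proves the upper bound on $\mathrm{OPT}$.

Given an optimal fractional hitting set $y$, choose $0\le x_{ij}\le y_j$, supported on $j\in N_i$, with $\sum_jx_{ij}=1$. Let $X_{j,S}$ be the probability that $S=\{i:x_{ij}>\theta\}$ for $\theta$ uniform on $[0,1]$. This solution is feasible, and the nonempty columns of site $j$ have total weight at most $y_j$. Its cost is at most $\tau^*+\eta n+4$. □

### A.9 Proof of Theorem 2

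The upper bounds follow from Theorem 1. Zero attributes can be added freely, so it suffices to prove the lower bounds for $\kappa=3$ and $\kappa=4$. In both cases $w_i=b_i^1$.

**Case 1: $\kappa=3$.** For $r\ge2$, put $D=8r4^r$ and $m=8r2^D$. The sites are $1,\dots,m$, and each receives an independent uniform string in $\{0,1\}^D$. For every string $\sigma$ of length $t\in\{1,\dots,D\}$, list in increasing order the sites whose strings begin with $\sigma$. Every $r$ consecutive entries of this list form a set $N_i$. Then $n\le mD$ and $\tau^*\le m/r$.

Fix a set $H$ of at most $m/4$ sites, and condition on the first $t<D$ bits of all strings. Cut the list of each prefix of length $t$ into blocks of $2r$ consecutive entries. At most $2r2^t\le m/4$ sites are left over, so there are at least $3m/(8r)$ blocks. At most $m/(4r)$ of them contain more than $r$ members of $H$. Thus at least $m/(8r)$ blocks contain $r$ or more sites outside $H$.

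In each such block, independently and with probability $4^{-r}$, the next bit is 0 for the sites outside $H$ and 1 for those in $H$. This event produces a set $N_i$ disjoint from $H$. Therefore $H$ is a hitting set with probability at most

$$(1-4^{-r})^{Dm/(8r)}\le e^{-m}.$$

There are at most $2^m$ sets $H$, so some choice of the strings has $\tau>m/4$. Fix such a choice.

Let $\Lambda=2n+1$, and locate a string $\sigma$ at the point $\sum_a\sigma_a\Lambda^{-a}$ of the line. Place each site at its string and each retailer at its prefix. A retailer whose prefix has length $t$ is within $\Lambda^{-t}/(2n)$ of the sites with that prefix. It is at least $\Lambda^{-t}/2$ from all other sites. Give it $b_i^1=2\Lambda^t$. Use attributes 2 and 3 for the tests $j\le\max N_i$ and $-j\le-\min N_i$.

Proposition 7 applies with $\eta=1/n$ and gives

$$\frac{\mathrm{OPT}}{\mathrm{LP}}\ge\frac{m/4}{m/r+5}\ge\frac r8.$$

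Since $\log\log(mD)=O(r)$, we obtain $g_3(n)=\Omega(\log\log n)$.

**Case 2: $\kappa=4$.** Let $h\ge2$, and put all locations at one point. The sites are the pairs $(l,z)$ with $1\le l\le h$ and $z\in\{0,1\}^h$. The retailers are the pairs $i=(x,x')$ of strings in $\{0,1\}^h$ that agree in at least $h/2$ places. Put $(l,z)$ in $N_i$ if

$$x_1\cdots x_l=z_1\cdots z_l\qquad\text{and}\qquad x'_l\cdots x'_h=z_l\cdots z_h.$$

Read $x$ and the reversal of $x'$ as binary integers. Each condition says that one of these integers lies in an interval determined by the site, so four tests define $N_i$. The set $N_i$ has exactly one site for each $l$ with $x_l=x'_l$. Giving every site weight $2/h$ shows $\tau^*\le2^{h+1}$.

Let $H$ contain at most $h2^{h-2}$ sites. Choose $z^{0}$ uniformly in $\{0,1\}^h$. For $l=1,\dots,h$, let $\bar z$ be $z^{l-1}$ with bit $l$ flipped. Set $z^l=\bar z$ if $H$ contains $(l,z^{l-1})$ or $(l,\bar z)$, and set $z^l=z^{l-1}$ otherwise.

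Each step is an involution of $\{0,1\}^h$, so every $z^l$ is uniform. The expected number of flips is thus at most $2|H|/2^h\le h/2$. Fix an outcome with at most $h/2$ flips. Then $(z^h,z^0)$ is a retailer. Its sites are the pairs $(l,z^{l-1})$ for the steps $l$ without a flip, and none of these lies in $H$. Hence $\tau>h2^{h-2}$.

Proposition 7 with $\eta=0$ gives $\mathrm{OPT}/\mathrm{LP}\ge h/16$. Here $n\le4^h$ and the spread is at most $n^{4\cdot2^h}$. This proves both $g_4(n)=\Omega(\log n)$ and the lower bound $\Omega(\log\log U)$. □

### A.10 Proof of Proposition 8

We use the probabilistic deletion method. Put

$$\varepsilon=\frac1{4r},\qquad q=(\varepsilon/4)^r,\qquad D_0=\frac{64r}{\varepsilon^2q},\qquad D=r^2D_0,$$

and give each color $D_0$ levels. Let $B$ be a large multiple of $16r^2$. Independently for every window of every level, order its positions uniformly at random and cut the list into $r$-tuples.

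**Step 1** shows that dense sets contain many tuples. Fix a color and a set $A$ of at least $\varepsilon m$ positions. At each level, the windows in which $A$ has density at least $\varepsilon/2$ contain at least $\varepsilon m/2$ positions in total.

In such a window $W$, reveal the first $\varepsilon|W|/(4r)$ tuples. At least $\varepsilon|W|/4$ members of $A$ remain before each draw. Each of these tuples therefore lies in $A$ with conditional probability at least $q$. The levels of the color supply at least $D_0\varepsilon^2m/(8r)=8m/q$ such trials.

The number of successes dominates a binomial variable with mean $8m$, so it is at most $4m$ with probability at most $e^{-m}$. Hence, with probability at least $1-r^22^me^{-m}$, every such $A$ contains more than $4m$ tuples of each color.

**Step 2** shows that few tuples fail to be isolated. Fix a position and a level $t$. Let $W$ and $e$ be its window and tuple at that level. Reveal $e$. Then, for $D^D$ rounds, reveal all unrevealed tuples of level at least $t$ through the positions found in the previous round. Reveal the members one at a time. Stop with *failure* if a new member has been found before, or if it is revealed at a level above $t$ and lies in $W$.

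At most $K$ positions are found, where $K$ depends only on $r$ and $D$. A new member at level $s$ is uniform among at least $B^s-K$ positions. It therefore causes failure with probability at most

$$\frac{K+B^{s-1}}{B^s-K}\le\frac{K+1}{B-K}.$$

Suppose that there is no failure. The revealed tuples and positions then form a tree rooted at $e$. Every walk in the definition of isolation moves away from the root, so it ends at a found position outside $e$.

All such positions lie outside $W$, by induction on the order in which they are found. For a position revealed at a level above $t$, this is the failure rule. A level-$t$ tuple other than $e$ is revealed from an earlier position outside $e$, hence outside $W$, so the whole tuple lies in another window. Thus $e$ is isolated.

The expected number of tuples that are not isolated is at most $DmK(K+1)/(B-K)$. By Markov's inequality, there are at most $m$ of them with probability tending to 1 as $B\to\infty$. Together with Step 1, this proves the proposition. □

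### A.11 Proof of Theorem 3

We use the following known fact. For every constant $g$ there is an $r$ for which this problem is NP-hard: given an integer $k_0$ and a family of nonempty sets, each of size at most $r$ and with every element in at most $r$ sets, distinguish hitting number at most $k_0$ from hitting number greater than $gk_0$. This is the reduction of Lund and Yannakakis (1994) with a constant number of parallel repetitions (Raz, 1998) of bounded-occurrence 3SAT, as in Feige (1998) and Trevisan (2001). Both set sizes and frequencies are then constant.

Let $\mathcal E$ be such a family on a ground set $V$, with hitting number $\tau_0$. Note that $|\mathcal E|\le r\tau_0$. Each set meets at most $r(r-1)$ others, so we can color $\mathcal E$ greedily with $r^2$ colors such that sets of equal color are disjoint. List each set as $E=(v_1,\dots,v_r)$, repeating an element if necessary. Fix the template of Proposition 8, whose size depends only on $r$.

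**Step 1** constructs a new hitting-set instance. The sites are the pairs $(p,v)$ of a position and an element. For every isolated tuple $e=(p_1,\dots,p_r)$ and every $E=(v_1,\dots,v_r)$ of the same color, create a retailer $i=(e,E)$ with

$$N_i=\{(p_1,v_1),\dots,(p_r,v_r)\}.$$

The retailer inherits the level and window of $e$. Tuples of one level are disjoint, and so are sets of one color. Each site therefore lies in at most one $N_i$ per level. In particular, $n\le D\tau$.

We claim that

$$m\tau_0/4<\tau\le m\tau_0. \tag{2}$$

For the upper bound, use an optimal hitting set of $\mathcal E$ at every position. For the lower bound, let $H$ contain at most $m\tau_0/4$ sites, and put $H_p=\{v:(p,v)\in H\}$. At least $m/2$ positions have $|H_p|\le\tau_0/2$. Each such $H_p$ misses at least $\tau_0/2$ sets of $\mathcal E$, because adding one element of each missed set gives a hitting set.

Since $|\mathcal E|\le r\tau_0$, some $E$ is missed at $m/(4r)$ or more positions. These positions contain an isolated tuple $e$ with the color of $E$. Then $H$ misses $N_{(e,E)}$, which proves (2).

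**Step 2** constructs the metric. Join each retailer of level $t$ to the sites in its set by edges of length $D^{-t}$. Let $d$ be the shortest-path distance, truncated at 1. We claim that if retailer $i=(e,E)$ has level $t$, and $j=(p,v)\notin N_i$ has $p$ in the window of $i$, then

$$d(i,j)\ge D^{1-t}. \tag{3}$$

Otherwise there is a simple path from $i$ to $j$ of length less than $D^{1-t}\le1$. It uses only levels at least $t$, and it has more than one and fewer than $D^D$ edges. Replace its retailers by their tuples and its sites by their positions.

Consecutive tuples differ, since a site lies in at most one retailer's set per level. Consecutive positions differ, since a retailer has one site at each position of its tuple. We obtain a walk from $e$ that ends in its window, contrary to isolation. This proves (3).

**Step 3** defines the costs. Give a retailer of level $t$ the weight $w_i=b_i^1=D^{t-1}$. Use attributes 2 and 3 for the two tests that the position of a site lies in the retailer's window, and take the costs (1). The instance has polynomial size.

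By (3), Proposition 7 applies with $\eta=1/D$. Since $n\le D\tau$, it gives $\tau\le\mathrm{OPT}\le6\tau$. With (2),

$$m\tau_0/4<\mathrm{OPT}\le6m\tau_0.$$

A $\rho$-approximation for $\mathcal P$ would therefore distinguish $\tau_0\le k_0$ from $\tau_0>gk_0$ for $g=25\rho$. This proves the theorem for $\kappa=3$, and adding zero attributes proves it for every larger $\kappa$. □
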